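# Boolean regression with several error probabilities

Claude

*Autonomous unpublished manuscript*

Boolean regression fits a function from a given class to noisy boolean data. Boros, Hammer and Hooker showed that when there is one unknown error probability, a maximum likelihood estimate is found among two fits, one minimizing and one maximizing the number of errors. They noted that this fails for asymmetric errors. We extend their theorem to independent observations from symmetric and asymmetric sources with any fixed number $d$ of unknown error probabilities. For $N$ observations, a list of $O(N^{d(d-1)/(d+1)})$ weightings of the errors, chosen without knowledge of the class, always yields an exact maximum likelihood estimate. For a single asymmetric source we give an explicit list of length $O(N^{2/3})$. These orders are optimal, even for adaptive and randomized methods, when the class is arbitrary and is accessible only through weighted fits.

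## 1. Introduction

For many classes of boolean functions there is a good method of finding the member that disagrees least with a set of observations. Such a method usually still works when the disagreements carry weights. We ask how often it must be called, and with which weights, in order to maximize likelihood.

### 1.1. AN EXAMPLE

An inspector examines twenty parts and passes ten. Three rules are proposed to explain her decisions. Table 1 shows their errors, together with the largest likelihood each can attain when the two kinds of error may have different probabilities.

Table 1. Three candidate rules.

| Rule | Rule passes, inspector rejects | Rule rejects, inspector passes | Total errors | Likelihood |
|---|---|---|---|---|
| $f_1$ | 2 | 2 | 4 | $4.5\times10^{-5}$ |
| $f_2$ | 0 | 5 | 5 | $7.1\times10^{-5}$ |
| $f_3$ | 4 | 4 | 8 | $1.4\times10^{-6}$ |

The maximum likelihood estimate (MLE) is $f_2$, which has neither the fewest nor the most errors. It does minimize the weighted error if the two columns receive weights $3/4$ and $1/4$. The difficulty is that suitable weights depend on the estimate we are trying to find.

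### 1.2. RESULTS AND EARLIER WORK

Boros, Hammer and Hooker [5, theorem 1] proved that, with a single error probability, an error-minimizing or an error-maximizing function is an MLE. Thus two weightings, fixed in advance, serve for every class of functions. In section 3.4 of their paper they observe that this is false for asymmetric errors, and they set that model aside.

We allow $d$ unknown error probabilities, where $d$ is fixed, and put

$$\alpha=\frac{d(d-1)}{d+1}=d-2+\frac{2}{d+1}.$$

We show that $O(N^\alpha)$ weightings, fixed in advance, serve for every class. They depend only on $N$, on the error model, and on the proportion of positive outcomes at each asymmetric source. Moreover, a single weighting drawn from an explicit distribution yields an exact MLE with probability $\Omega(N^{-\alpha})$. For $d=1$ we have $\alpha=0$, as in [5]. For $d\ge2$ we prove a matching lower bound for all methods that see the class only through weighted fits.

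It is well known that the log-likelihood is convex in the error counts, so that it is maximized at a vertex of their convex hull. Fukuda et al. [8] use this for entropy splitting in decision trees, which has the same objective as a single asymmetric source. They locate the vertices by linear optimizations chosen in the light of earlier answers. A lattice polytope in $[0,N]^d$ has $O(N^\alpha)$ vertices and facets [2, 3, 12], so $O(N^\alpha)$ *adaptively* chosen fits suffice. We regard that bound as known. Our contribution is that the same order is attained with no adaptation, and that adaptation cannot improve it.

The fixed lists previously available are much longer. The construction of Onn and Rozenblit [16, theorem 2.3], which applies to every convex objective, gives $O(N^{d(d-1)})$ weightings here. Trying every possible value of the estimated error probabilities gives $O(N^d)$. We know of no better published bound for an exact estimate over an arbitrary class. For the asymmetric model of [5], both bounds are $O(N^2)$, and ours is $O(N^{2/3})$. Reductions of likelihood statistics to linear objectives have also been studied for spatial scan statistics [1, 14], but these give approximate maxima.

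Convexity alone does not give our result. A vertex of a lattice polygon in $[0,N]^2$ may be optimal only for directions in an angle of order $N^{-2}$. We show that the vertex maximizing the *likelihood* is optimal for a much larger share of suitably distributed directions.

### 1.3. OUTLINE OF THE PAPER

Section 2 describes the error model and the weighted fits. In section 3 we prove the main theorem, by combining a curvature inequality for the likelihood with a lemma on polytopes defined by lattice vectors. We also apply the theorem to bayesian estimates. Section 4 gives the explicit list for a single asymmetric source, and section 5 gives the lower bound.

## 2. Basic concepts

### 2.1. THE ERROR MODEL

We have $N$ observations $(x,y)$ with $y\in\{0,1\}$, and a nonempty class $F$ of boolean functions defined on the set $X$ of observed $x$. Each outcome $y$ is either $f(x)$ or, in the case of an error, its complement. Errors are independent.

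Each observation belongs to a known *source*, such as an expert or a laboratory. Source $s$ supplies $N_s\ge1$ observations. A *symmetric* source has one unknown error probability. An *asymmetric* source has two, one for $f(x)=0$ and one for $f(x)=1$. (Observer-specific error rates go back to Dawid and Skene [6].) There are $d$ error probabilities in all, each ranging over $[0,1]$. An MLE is a function $f\in F$ that maximizes the likelihood jointly with these probabilities.

For a symmetric source, let $e$ be the number of errors of $f$. For an asymmetric source, let $\mu$ be the proportion of its observations with $y=1$, let $k$ be the number with $f(x)=1$, and let $h$ be the number with $f(x)=y=1$. The *table* of the source is, respectively,

$$\begin{pmatrix}e&N_s-e\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}h&k-h\\ \mu N_s-h&(1-\mu)N_s-k+h\end{pmatrix}.$$

After maximization over the error probabilities, the log-likelihood of $f$ is $L=\sum_s L_s$, where

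$$L_s=\sum u\log(u/r).\tag{1}$$

The sum runs over the entries $u$ of the table, $r$ is the sum of the row containing $u$, and zero entries contribute zero. Formula (1) defines a continuous function on tables with nonnegative real entries.

### 2.2. WEIGHTED FITS

For each asymmetric source, choose a *pivot* $t\in\{0,\mu,1\}$. The *count vector* $z(f)\in\mathbb R^d$ consists of

- the coordinate $e$ for each symmetric source, and
- the two coordinates $(h-tk,\ k)$ for each asymmetric source.

Count vectors lie in a lattice of determinant 1, namely the image of $\mathbb Z^d$ under a shear.

A *weighting* consists of a choice of pivots and a vector $w\in\mathbb R^d$. The corresponding *weighted fit* minimizes $w\cdot z(f)$ over $F$. Up to an additive constant, this objective is a linear combination of the $d$ error counts, with coefficients of either sign. In particular, it can be written as $\sum_{x\in X}c_xf(x)$ plus a constant. We call a weighting *successful* if every one of its minimizers is an MLE.

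In table 1, the pairs $(h,k)$ are $(8,10)$, $(5,5)$ and $(6,10)$. The weighting with $t=0$ and $w=(-1,3/4)$ is successful.

Below, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. The constants in $O(\cdot)$ also depend only on $d$. The Euclidean norm is written $|\cdot|$.

## 3. The general estimation problem

### 3.1. MAXIMUM LIKELIHOOD ESTIMATION

Given a list that contains a successful weighting, we obtain an MLE by computing one fit for each weighting and keeping the fit with the largest $L$. The main theorem says that the list can be short.

THEOREM 1

Consider an error model with $d$ unknown error probabilities and $N$ observations.

(a) There is a list of at most $CN^\alpha$ weightings such that, for every data set and every nonempty class $F$, some weighting on the list is successful. Apart from $N$, the data enter the list only through the values $\mu$ of the pivots.

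(b) Let $m=2d^3+1$. Independently choose each pivot uniformly from $0,\mu,1$, and put $w_j=U_j^m$ with $U_1,\dots,U_d$ independent and uniform on $[-1,1]$. For every data set and every nonempty $F$, this weighting is successful with probability at least $cN^{-\alpha}$.

The proof occupies sections 3.2–3.4.

### 3.2. CURVATURE OF THE LIKELIHOOD

Let $\phi(u,u_0)=u\log(u/u_0)-u+u_0$, with $\phi(0,0)=0$. We begin with a rough form of an estimate of Hoeffding [11].

LEMMA 1

If $\gamma\ge0$, $0\le u\le M$ and $0<u_0\le Me^{-\gamma}$, then

$$\phi(u,u_0)\ge\frac{(1+\gamma)(u-u_0)^2}{5M}.$$

*Proof*

Taylor's formula gives

$$\phi(u,u_0)=(u-u_0)^2\int_0^1\frac{1-\tau}{(1-\tau)u_0+\tau u}\,d\tau.$$

The denominator is at most $M$, so the integral is at least $1/(2M)$. The denominator is also at most $M(e^{-\gamma}+\tau)$, so the integral is at least

$$\frac{(1+e^{-\gamma})\log(1+e^\gamma)-1}{M}\ge\frac{\gamma-1}{M}.$$

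Finally, $\max\{1/2,\gamma-1\}\ge(1+\gamma)/5$. □

Consider one source and a real table $T$ with positive entries and total $N_s$. Call a nonnegative table $T'$ *comparable* to $T$ if it differs from $T$ by integers, has the same total and, in the asymmetric case, has the same column sums. Given a pivot, let $g$ be the gradient of $L_s$ at $T$ in the coordinates of section 2.2, and let $v$ be the change in these coordinates from $T$ to $T'$. Put

$$B=L_s(T')-L_s(T)-g\cdot v.$$

The derivative of (1) with respect to an entry $u$ is $\log(u/r)$. Hence, with primes referring to $T'$,

$$B=\sum u'\log\frac{u'/r'}{u/r}=\sum\phi(u',\,r'u/r)\ge0.\tag{2}$$

In particular, $B$ does not depend on the pivot.

LEMMA 2

For every positive table $T$, the pivot (if there is one) can be chosen so that all comparable $T'$ satisfy

$$\sum_j|g_j|\,(v_j^2+|v_j|)\le480N_sB.\tag{3}$$

For an asymmetric source, this choice also gives $|g_2|\le|g_1|$.

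*Proof*

Write $\beta=5N_sB$. We must bound the left side of (3) by $96\beta$.

For a symmetric source, $g=\log(e/(N_s-e))$, so the smaller entry of $T$ is at most $N_s\exp(-|g|)$. Lemma 1 and (2) give

$$(1+|g|)v^2\le\beta.\tag{4}$$

Since $v$ is an integer, $|v|\le v^2$, and (3) follows.

For an asymmetric source, let $a=h/k$ and $b=(\mu N_s-h)/(N_s-k)$ be the proportions of positive outcomes in the two rows of $T$. If $a=b$, then $g=0$ and there is nothing to prove. Interchanging the rows changes the signs of $g$ and $v$, so we may assume $b<\mu<a$. Put

$$\eta=a-b,\qquad \sigma=\min\{a,1-b\},\qquad \gamma_1=\log\frac ab,\qquad\gamma_0=\log\frac{1-b}{1-a}.$$

If $h$ and $k$ change by $\Delta h$ and $\Delta k$, then for the pivot $t$ we have

$$v=(\Delta h-t\Delta k,\ \Delta k),\qquad g_1=\gamma_0+\gamma_1,\qquad g_2=tg_1-\gamma_0.$$

Let $\xi=\Delta h-a\Delta k$ and $\zeta=\Delta h-b\Delta k$, so that

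$$\eta\,\Delta k=\zeta-\xi,\qquad\eta\,\Delta h=a\zeta-b\xi,\qquad\eta(\Delta h-\Delta k)=(1-b)\xi-(1-a)\zeta.\tag{5}$$

The differences $u'-r'u/r$ in (2) are $\pm\xi$ in the first row and $\pm\zeta$ in the second. Apply lemma 1 to the first column with $M=aN_s$, and to the second column with $M=(1-b)N_s$. (An empty row of $T'$ has difference zero.) This gives

$$\xi^2+(1+\gamma_1)\zeta^2\le a\beta,\qquad(1+\gamma_0)\xi^2+\zeta^2\le(1-b)\beta,\tag{6}$$

and in particular

$$\xi^2+\zeta^2\le\sigma\beta.\tag{7}$$

*Case 1: $\eta\le\sigma/2$.* Take $t=\mu$. Both $b$ and $1-a$ are at least $\sigma/2$, so

$$g_1\le\frac\eta b+\frac\eta{1-a}\le\frac{4\eta}\sigma,\qquad |g_2|=\left|\int_b^a\frac{\mu-p}{p(1-p)}\,dp\right|\le\eta g_1.$$

Since $v_1$ lies between $\xi$ and $\zeta$, (7) gives $v_1^2\le\sigma\beta$. By (5) and (7), $\eta^2v_2^2\le2\sigma\beta$. As $v_2$ is an integer, we get

$$g_1v_1^2\le2\beta,\qquad |g_2|(v_2^2+|v_2|)\le16\beta.$$

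If $v_2=0$, then $v_1$ is an integer and $g_1|v_1|\le2\beta$. Otherwise $|v_2|\ge1$ and $g_1|v_1|\le(4/\sigma)|\eta v_2||v_1|\le6\beta$. The left side of (3) is therefore at most $24\beta$.

*Case 2: $\eta>\sigma/2$.* We claim that

$$\gamma_1(\Delta h)^2\le8\beta,\qquad\gamma_0(\Delta h-\Delta k)^2\le8\beta.\tag{8}$$

If $a\le2b$, then $\gamma_1\le2\eta/a$, while (5) and (7) give $(\Delta h)^2\le2a^2\sigma\beta/\eta^2$. The product is at most $4a\sigma\beta/\eta\le8\beta$. If $a>2b$, then $\eta>a/2$, and (5) gives $|\Delta h|\le2|\zeta|+2e^{-\gamma_1}|\xi|$. Hence $\gamma_1(\Delta h)^2\le8(\gamma_1\zeta^2+\xi^2)\le8\beta$ by (6). The second inequality in (8) follows by the same argument, with $(a,b,\xi,\zeta,\gamma_1)$ replaced by $(1-b,1-a,\zeta,\xi,\gamma_0)$.

If $\gamma_1\ge\gamma_0$, take $t=0$, so that $v_1=\Delta h$. Otherwise take $t=1$, so that $v_1=\Delta h-\Delta k$. In both cases

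$$g_1\le2\max\{\gamma_0,\gamma_1\},\qquad |g_2|=\min\{\gamma_0,\gamma_1\}.$$

Thus (8) gives $g_1v_1^2\le16\beta$ and $|g_2|v_2^2\le32\beta$. Both coordinates of $v$ are integers, so the left side of (3) is at most $96\beta$. □

We now pass from one source to all of them, and allow tables with zero entries.

LEMMA 3

Let $\hat f$ be an MLE and let $R=960N$. There are pivots and a vector $g\in\mathbb R^d$ such that the set

$$S=\{z(f)-z(\hat f): f\in F\text{ is not an MLE}\}$$

satisfies

$$\sum_j|g_j|\,(v_j^2+|v_j|)<R\,g\cdot v\qquad\text{for all }v\in S.\tag{9}$$

For each asymmetric source, the second coordinate of $g$ is no larger in absolute value than the first.

*Proof*

An asymmetric source with $\mu\in\{0,1\}$ has $L_s=0$ for every $f$. We give it the pivot 0 and zero coordinates in $g$.

Modify the other tables as follows. Add $\varepsilon N_s/2$ to each entry of a symmetric table. Add to each entry of an asymmetric table $\varepsilon/2$ times its column sum. All entries become positive, while $\mu$ and the differences between tables are unchanged. Since $F$ is finite and (1) is continuous, we can choose $0<\varepsilon\le1$ so that $\hat f$ still has a strictly larger $L$ than every function that is not an MLE.

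Apply lemma 2 to the modified tables of $\hat f$, whose totals are at most $2N$, and let $g$ be the *negative* of the gradient. For $v\in S$ we have $-g\cdot v+\sum_sB_s<0$, where $B_s$ is the remainder (2) for source $s$. Summing (3) over the sources gives (9). □

With these pivots, $w$ is successful whenever $w\cdot v>0$ for all $v\in S$. For $d=1$ this holds for every $w$ with the sign of $g$ (and for every $w$ if $S$ is empty). This proves theorem 1 for $d=1$ and recovers the two fits of [5]. From now on, $d\ge2$.

### 3.3. POLYTOPES DEFINED BY LATTICE VECTORS

In this section and the next, $n=d-1$, the letter $x$ denotes a point of $\mathbb R^n$, and vectors in $\mathbb R^d$ are written $v=(v_0,\bar v)$. For a finite set $S\subset\mathbb R^d$, let

$$K=\{x\in\mathbb R^n: v_0+\bar v\cdot x\ge0\text{ for all }v\in S\}.$$

A *$\delta$-diamond* is the interior of a cross-polytope with mutually orthogonal semi-axes of lengths $r_1\le\dots\le r_n$, where

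$$r_1^2\,(r_1r_2\cdots r_n)\ge\delta^{n+2}.\tag{10}$$

Its center and orientation are arbitrary. Since $r_1$ is at most the geometric mean of the $r_j$, its volume is at least $c\delta^n$.

The next lemma expresses the following tension. Under a curvature condition, a small $K$ would have facets given by short lattice vectors, but short lattice vectors cannot enclose a very small region. The case $d=2$ is close to Jarník's argument [12] for lattice points on convex curves.

LEMMA 4

Let $S$ be a finite subset of a lattice of determinant $D$ in $\mathbb R^d$, and suppose that $K$ is bounded and has nonempty interior. Suppose that for some $x^*\in\mathbb R^n$ and $R>0$,

$$|\bar v|^2\le R\,(v_0+\bar v\cdot x^*)\qquad\text{for all }v\in S.\tag{11}$$

Then $K$ contains a $\delta$-diamond with $\delta^{d+1}=cD/R^d$.

*Proof*

Translate $K$ so that its centroid is the origin. This applies a shear to the lattice and preserves $D$, the vectors $\bar v$ and the hypothesis. We use the Minkowski–Radon theorem [4]: a convex body $K\subset\mathbb R^n$ with centroid at the origin satisfies $-K\subseteq nK$.

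For each facet of $K$, choose a vector $v\in S$ that defines it. Then $v_0>0$, and we put $u=\bar v/v_0\neq0$. Let $U$ be the set of these $u$, and let $P$ be its convex hull. Since $K$ is bounded, the origin is interior to $P$, and by polarity

$$P=\{u:u\cdot x\ge-1\text{ for all }x\in K\}.$$

From $-K\subseteq nK$ we get $u\cdot x\le n$ for $u\in P$ and $x\in K$. Thus $-P\subseteq nP$. Moreover $x^*\in K$, so (11) gives $v_0^2|u|^2\le dRv_0$, that is,

$$v_0\le dR/|u|^2.\tag{12}$$

Let $u_0$ be a longest vector in $U$. For $j=1,\dots,n$, let $u_j$ be a longest vector of $U$ outside the affine hull $A_j$ of $u_0,\dots,u_{j-1}$. Then $|u_0|\ge\dots\ge|u_n|$. Let $q_1,\dots,q_n$ be the Gram–Schmidt orthonormalization of $u_1-u_0,\dots,u_n-u_0$. We claim that

$$|q_j\cdot u|\le n|u_j|\qquad\text{for all }u\in U.\tag{13}$$

For $u\notin A_j$, we even have $|q_j\cdot u|\le|u_j|$. On $A_j$, the function $q_j\cdot u$ has a constant value $\tau$. Suppose $\tau\ne0$. Since $-u_0/n\in P$, some $u\in U$ gives a value of the opposite sign and of absolute value at least $|\tau|/n$. This $u$ is outside $A_j$, so $|\tau|\le n|u_j|$. This proves (13).

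Put $r_j=1/(n|u_j|)$. By (13), $K$ contains the points $\pm r_jq_j$, and hence the cross-polytope that they span. Also by (13), the determinant of $(1,u_0),\dots,(1,u_n)$ has absolute value

$$\prod_{j=1}^n|q_j\cdot(u_j-u_0)|\le\prod_{j=1}^n2n|u_j|.$$

The $d$ lattice vectors corresponding to $u_0,\dots,u_n$ are linearly independent, so their determinant is at least $D$ in absolute value. By (12),

$$D\le\prod_{j=0}^n\frac{dR}{|u_j|^2}\ \prod_{j=1}^n2n|u_j|=\frac{CR^d}{|u_0|^2|u_1|\cdots|u_n|}\le CR^d\,r_1^2\,(r_1\cdots r_n).$$

This is (10). □

We next find a small set of points that meets every diamond. We use the $\varepsilon$-net theorem of Haussler and Welzl [10] in the following form (see [15, chapter 10]). For every probability measure on $\mathbb R^n$ and $0<\varepsilon\le1$, some set of $O(\varepsilon^{-1}\log(2/\varepsilon))$ points meets every intersection of at most $2^n$ open halfspaces that has measure at least $\varepsilon$. A direct application would lose a logarithmic factor. We avoid the loss because, by (10), a thin diamond has extra volume.

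LEMMA 5

For every box $W\subset\mathbb R^n$ and $\delta>0$, some set of at most $C\operatorname{vol}(W)/\delta^n$ points meets every $\delta$-diamond contained in $W$.

*Proof*

By scaling, assume $\delta=1$. For $i\ge1$, say that an open cross-polytope with orthogonal axes has *type $i$* if its semi-axes are all at least $2^{-i}$ and have product $4^{i-1}$.

Every 1-diamond contains a cross-polytope of some type. If $r_1\ge1$, take $i=1$. Otherwise choose $i$ with $2^{-i}\le r_1<2^{1-i}$. In both cases the semi-axes are at least $2^{-i}$ and their product is at least $4^{i-1}$, and we shorten them until equality holds.

A cross-polytope of type $i$ has diameter less than $\ell=2^{i(n+1)}$. It meets at most $2^n$ cells of any cubic grid of side $\ell$, so it occupies volume at least $4^{i-1}/n!$ in one of them. Take an $\varepsilon$-net for the uniform measure on one cell, with $\varepsilon=4^{i-1}/(n!\,\ell^n)$, and repeat it periodically. The resulting set has $O(i4^{-i})$ points per unit volume, and each of its translates meets every cross-polytope of type $i$.

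By averaging, some translate has $O(i4^{-i}\operatorname{vol}(W))$ points in $W$. Take the union of these points over all $i$, and note that $\sum_i i4^{-i}$ converges. □

### 3.4. CHOOSING THE WEIGHTS

*Proof of theorem 1*

Take the pivots, $S$, $g$ and $R=960N$ from lemma 3. We may assume that $S$ is nonempty. It lies in a lattice of determinant 1, and $0\notin S$. Every nonzero coordinate of a vector in $S$ has absolute value between $1/N$ and $N$, since each pivot is a multiple of $1/N_s$ in $[0,1]$. Also $R\ge8d$, because $d\le2N$.

*Step 1: normalizing $g$.* Condition (9) is open, so we may assume that no coordinate of $g$ vanishes. After permuting coordinates and changing their signs, we have $g_0\ge g_1\ge\dots\ge g_n>0$. The distribution of $w$ in (b) is invariant under these operations, and the list in (a) will be closed under them.

Cut this sequence into blocks wherever $g_{j+1}<R^{-5}g_j$. Multiply each block by a positive constant, so that the first coordinate becomes 1 and the ratio at each cut becomes exactly $R^{-5}$. We show that the new vector satisfies (9) with $4R$ in place of $R$.

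Let $v\in S$, let $J$ be the first block on which $v$ is nonzero, and let $i\in J$ have $v_i\ne0$. Let $A$ be the sum of $g_j(v_j^2+|v_j|)$ over $J$, and let $A'$ be the sum over the later blocks. Both before and after the change,

$$A\ge g_i/R,\qquad A'\le d\cdot R^{-5}g_i\cdot2R^2\le A/(4R).$$

Before the change, (9) therefore gives $\sum_{j\in J}g_jv_j>3A/(4R)$. This inequality is homogeneous on $J$, so it holds afterwards too. Hence, afterwards, $g\cdot v>A/(2R)\ge(A+A')/(4R)$.

We may thus assume that $g_0=1$, that $R^{-5j}\le g_j\le1$, and that

$$\sum_{j=0}^ng_j(v_j^2+|v_j|)<4R\,g\cdot v\qquad\text{for all }v\in S.\tag{14}$$

*Step 2: a large set of successful weights.* If $x$ is interior to $K$, then every positive multiple of $(1,x)$ is successful. By (14), $K$ contains the box

$$Q=\{x:|x_j-g_j|\le g_j/(4R),\ j=1,\dots,n\}.$$

Let $\lambda_j$ be the integer power of 2 with $g_j\le\lambda_j<2g_j$, and put

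$$W=\prod_{j=1}^n[0,2\lambda_j],\qquad G=\prod_{j=1}^n\lambda_j.$$

Then $Q\subset W$ and $R^{-5d(d-1)/2}\le G\le1$. There are two cases.

(i) Suppose $K\subseteq W$. For $j\ge1$, divide $x_j$ by $\sqrt{\lambda_j}$ and multiply $v_j$ by $\sqrt{\lambda_j}$. The lattice now has determinant $\sqrt G$. By (14), condition (11) holds with constant $8R$, where $x^*$ is the rescaled point $(g_1,\dots,g_n)$. By lemma 4, the rescaled $K$ contains a $\delta$-diamond with

$$\delta^{d+1}=c\sqrt G/R^d.\tag{15}$$

In the original coordinates, $\operatorname{vol}(K)\ge c\sqrt G\,\delta^n=cG^{d/(d+1)}R^{-\alpha}$.

(ii) Suppose $K\not\subseteq W$. Then $K$ contains a boundary point of $W$. Some coordinate of this point, say the $i$th, differs from $g_i$ by at least $\lambda_i/2$. The pyramid with this point as apex and with base $Q\cap\{x_i=g_i\}$ lies in $K\cap W$. It has at most $2^n$ facets and volume at least $cGR^{2-d}$. (For $n=1$ it is a segment.)

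*Step 3: proof of (a).* Consider every vector $\lambda$ whose entries are powers of 2 in $[R^{-5n},1]$. There are $O(\log^nR)$ of these. For each one we construct two sets of points, neither of which depends on $S$.

The first comes from lemma 5, applied in the rescaled coordinates with $\delta$ given by (15). The rescaled box has volume $2^n\sqrt G$, so the number of points is at most

$$C\sqrt G/\delta^n=CG^{1/(d+1)}R^\alpha.$$

The second is an $\varepsilon$-net for the uniform measure on $W$, with $\varepsilon=cR^{2-d}$. It has $O(R^{d-2}\log R)$ points. For the $\lambda$ of step 2, one of the two sets meets the interior of $K$.

The sum of $G^{1/(d+1)}$ over all $\lambda$ is bounded by a product of convergent geometric series. The total number of points $x$ is therefore

$$O(R^\alpha+R^{d-2}\log^dR)=O(N^\alpha).$$

Take the vectors $(1,x)$ and their images under all permutations and sign changes of the coordinates, and combine them with all choices of pivots. This is the required list.

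*Step 4: proof of (b).* The pivots are those of lemma 3 with probability at least $3^{-d}$. Each $w_j$ has density $|w_j|^{1/m-1}/(2m)$ on $[-1,1]$. Consider the vectors $w=w_0(1,x)$ with $1/4\le w_0\le1/2$ and $x$ interior to $K\cap W$. They satisfy $0<w_j\le\lambda_j$ for $j\ge1$, so the joint density on them is at least $cG^{1/m-1}$. The Jacobian $w_0^n$ is at least $4^{-n}$. The probability of success is thus at least

$$c\,G^{1/m-1}\operatorname{vol}(K\cap W).$$

In case (i), this is at least $cG^{1/m-1/(d+1)}R^{-\alpha}\ge cR^{-\alpha}$, because $G\le1$ and $m\ge d+1$.

In case (ii), it is at least $cG^{1/m}R^{2-d}$. Since $5d(d-1)/(2m)\le2/(d+1)$, we have $G^{1/m}\ge R^{-2/(d+1)}$, and the bound $cR^{-\alpha}$ follows again. □

### 3.5. BAYESIAN ESTIMATION

As in [5], a bayesian estimate maximizes the joint posterior density of $f$ and the error probabilities. A prior factor $p^\iota(1-p)^\kappa$, with nonnegative integer exponents, is the likelihood of $\iota$ erroneous and $\kappa$ correct observations. We can supply such observations to any source by adjoining two artificial points to $X$, at which every $f\in F$ takes the values 0 and 1 respectively. The bayesian estimates are then the MLEs for the enlarged data, which gives the following.

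COROLLARY 1

Let the prior on $F$ be uniform. Independently, let the $j$th error probability have prior density proportional to $p^{\iota_j}(1-p)^{\kappa_j}$, where $\iota_j,\kappa_j$ are nonnegative integers. Then theorem 1 holds for bayesian estimates, with $N$ replaced by $N+\sum_j(\iota_j+\kappa_j)$ and with each $\mu$ computed from the enlarged data.

This covers Model 2 of [5] with an integer exponent.

### 3.6. PRACTICAL CONSIDERATIONS

The list in theorem 1(a) comes from an existence argument, whereas part (b) can be used directly. The best of $\lceil CN^\alpha\log(1/\varepsilon)\rceil$ independent random fits is an exact MLE with probability at least $1-\varepsilon$. No fit depends on another, so all of them can be computed in parallel.

For the classes treated in [5], each fit is a problem of the kind solved there: a minimum cut for monotone functions, and a pseudo-boolean optimization for formulas of a specified form. We have not tried to optimize the constants.

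## 4. A single asymmetric source

For the asymmetric model of [5], the list can be written down. Let

$$e_\theta(f)=\theta\,(k-h)+(1-\theta)(\mu N-h).$$

Thus an observation with $f(x)=1$ and $y=0$ costs $\theta$, and one with $f(x)=0$ and $y=1$ costs $1-\theta$. The two fits of [5] minimize and maximize $e_{1/2}$.

THEOREM 2

Suppose there is one source and it is asymmetric. Let $M=\lceil700N^{2/3}\rceil$. For every data set and every nonempty $F$, there is a value

$$\theta=t+(j/M)^3,\qquad t\in\{0,\mu,1\},\quad j\in\{-M,\dots,M\},$$

such that every minimizer of $e_\theta$ over $F$ is an MLE, or every maximizer is.

*Proof*

Take $t$, $S$, $g$ and $R$ from lemma 3. We may assume that $S$ is nonempty, so that $g_1\ne0$ and $x^*=g_2/g_1\in[-1,1]$. Replace $S$ by $-S$ if $g_1<0$. Then (9) gives

$$|x^*|\,v_2^2<R\,(v_1+x^*v_2)\qquad\text{for all }v\in S.\tag{16}$$

The set $I=\{x:v_1+xv_2>0\text{ for all }v\in S\}$ is an open interval containing $x^*$. For $\theta=t-x$, the objective $(h-tk)+xk$ equals $(1-\theta)\mu N-e_\theta(f)$. The points $(j/M)^3$ are symmetric about 0, so it suffices to show that $I$ contains one of them.

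Suppose it does not. Then $I$ lies between two consecutive such points. Its endpoints are $-v_1/v_2$ and $-v_1'/v_2'$ for some $v,v'\in S$. The determinant of $v$ and $v'$ is a nonzero integer, so the length $\ell$ of $I$ satisfies

$$\ell\ge1/|v_2v_2'|\ge N^{-2}.$$

Also $v_1+x^*v_2\le\ell|v_2|$, so (16) gives $|x^*||v_2|\le R\ell$, and likewise for $v'$. Therefore $\ell\ge(|x^*|/R)^{2/3}$.

The two gaps adjacent to 0 have length $M^{-3}<N^{-2}$, so $I$ lies in another gap. Let the endpoint of that gap nearer to 0 be $\pm(j/M)^3$, with $j\ge1$. Then

$$\ell\le\frac{7j^2}{M^3}\le\frac{7|x^*|^{2/3}}M<\left(\frac{|x^*|}R\right)^{2/3},$$

since $M>7R^{2/3}$. This is a contradiction. □

## 5. A lower bound

We now grant a method more power than theorem 1 uses. It knows the data, may randomize, and may compute without limit. It learns about $F$ by *queries*. A query specifies arbitrary real costs $c_x$, which may depend on earlier answers. The answer is the lexicographically first $f\in F$ that minimizes $\sum_xc_xf(x)$. Large costs can be used to force individual values of $f$, so queries also permit branching and membership tests.

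THEOREM 3

For every error model with $d\ge2$ unknown error probabilities and every $N$ divisible by $d$, there is a data set of $N$ observations with the following property. For every method that makes at most $q$ queries, there is a class $F$ on which it returns an MLE with probability at most $C(q+1)N^{-\alpha}$.

The proof constructs a hiding set in the sense of Kaibel and Weltge [13]. It does so by deleting close pairs from a thin shell, an idea taken from the improvements of Behrend's construction by Elkin [7] and by Green and Wolf [9].

*Proof*

Let $\nu=N/d$. By enlarging $C$ we may assume that $\nu$ is large.

*The data.* Take $N$ distinct points, each observed once, and divide them into $d$ groups of size $\nu$. Each symmetric source receives one group, with all outcomes 0. Each asymmetric source receives one group with all outcomes 1 and one with all outcomes 0. Let $u(f)\in\{0,\dots,\nu\}^d$ count the points of each group at which $f=1$. Every such vector occurs for some boolean function, and $L$ is a function of $u$.

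Let $V$ be the box in which $u_j\in[2\nu/3,5\nu/6]$ for the groups with outcome 1, and $u_j\in[\nu/6,\nu/3]$ for the others. In $V$ all tables are positive, and every asymmetric source has $a\ge2/3$ and $b\le1/3$.

Consider an integer change of $u$ from an integer point of $V$. For an asymmetric source, its two coordinates are $\Delta h$ and $\Delta k-\Delta h$. By (5) and (7), the square of each is at most $18\beta=180\nu B$. For a symmetric source, the square of the change is at most $5\nu B$ by (4). A change $v$ therefore has total remainder at least $|v|^2/(360\nu)$. Adding the remainders for $v$ and $-v$, we obtain

$$L(u+v)+L(u-v)-2L(u)\ge\frac{|v|^2}{180\nu}\tag{17}$$

whenever $u$ and $u\pm v$ are integer points of $V$.

*A hiding set.* Let $E$ be the set of points of $V$ with even integer coordinates, so that $|E|\ge c\nu^d$. For a constant $0<\varepsilon\le1$ to be chosen, put

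$$\rho=\varepsilon\nu^{1/(d+1)},\qquad\tau=\frac{\rho^2}{1440\nu}.$$

Call distinct $u,u'\in E$ *close* if $|u-u'|\le\rho$ and $|L(u)-L(u')|\le\tau$.

Fix an even vector $v$ with $0<|v|\le\rho$. The set $E$ splits into maximal arithmetic progressions with difference $v$. Each begins within distance $|v|$ of the boundary of $V$, so there are at most $C\nu^{d-1}|v|$ of them. By (17), the increments of $L$ along a progression increase by at least $|v|^2/(180\nu)$ at each step. Hence at most $1+\rho^2/(4|v|^2)\le2\rho^2/|v|^2$ of these increments lie in $[-\tau,\tau]$. Since $d\ge2$, the number of close pairs is at most

$$C\nu^{d-1}\rho^2\sum_{0<|v|\le\rho}\frac1{|v|}\le C\nu^{d-1}\rho^{d+1}=C\varepsilon^{d+1}\nu^d.$$

Choose $\varepsilon$, depending only on $d$, so that this is at most $|E|/2$. Delete one point from each close pair.

All values of $L$ lie in $[-N\log2,0]$. Some interval $(L_0,L_0+\tau]$ therefore contains the values of a set $H$ of remaining points with

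$$|H|\ge c\nu^{d-1}\tau\ge cN^\alpha.$$

Distinct points $u,u'\in H$ are more than $\rho$ apart, and their midpoint is an integer point of $V$. By (17),

$$L\!\left(\frac{u+u'}2\right)\le L_0+\tau-\frac{|u-u'|^2}{1440\nu}<L_0.\tag{18}$$

*The classes.* Let $F_0$ consist of all boolean functions on $X$ with $L\le L_0$. It is nonempty by (18). For $u\in H$, let

$$F_u=F_0\cup\{f:u(f)=u\}.$$

The MLEs in $F_u$ are exactly the functions with $u(f)=u$.

Fix a query. Lexicographic tie-breaking is equivalent to a small perturbation of its costs, so we may assume that all boolean functions on $X$ have different costs. Let $\psi(u)$ be the least cost of a function with $u(f)=u$. It is the sum, over the groups $j$, of the $u_j$ smallest costs in group $j$. Hence $\psi$ extends to a convex function on $[0,\nu]^d$.

Say that the query *exposes* $u\in H$ if its answers for $F_u$ and $F_0$ differ. This happens exactly when $\psi(u)$ is less than the least cost in $F_0$. If two points of $H$ were exposed, then by convexity the same inequality would hold at their midpoint. But by (18), all functions with the counts of the midpoint belong to $F_0$. Thus a query exposes at most one point of $H$.

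Now fix the random choices of the method and run it on $F_0$. Its queries expose at most $q$ points of $H$. For every other $u\in H$, its run on $F_u$ is identical and returns the same function, which is an MLE for at most one of these classes. So the method succeeds on at most $q+1$ of the classes $F_u$. Averaging over its random choices, we find $u\in H$ for which its probability of success is at most

$$(q+1)/|H|\le C(q+1)N^{-\alpha}.\qquad\square$$

For every fixed $d\ge2$, theorems 1 and 3 show that the worst-case number of weighted fits needed for an MLE is $\Theta(N^{d(d-1)/(d+1)})$, whether the weights are fixed in advance or chosen adaptively and at random. Theorem 3 concerns arbitrary classes, and does not rule out faster methods that use the structure of a particular class.
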